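# Size Lower Bounds for Spectrally Normalized Networks of Any Depth via Signed Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-based generalization bounds and Lipschitz certificates control a network through the product of its spectral norms. Wei and Ma replaced this product by interlayer Jacobian norms, which are much smaller in trained networks. The gap might belong only to the weights: every network with small Jacobians might be replaceable by one of comparable size with a small product. We prove, with no complexity assumption, that this is false. We give a classification problem in dimension $d$ that a smooth network of polynomial size solves with all interlayer Jacobians bounded by a constant. Every network with $N$ neurons that reaches the same margin has a product of spectral norms of at least $c\,d^{1/8}/\log^3(Nd)$, whatever its depth and its 1-Lipschitz activations. The exponent $1/8$ is exact for this problem. In particular, spectrally normalized networks, recently shown to be universal, need size $\exp(d^{\Omega(1)})$ to approximate the normalized nuclear norm to constant accuracy. These results follow from a central limit theorem for networks whose rate does not depend on depth.

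## 1 Introduction

The product $\Pi=\prod_i\|W^{(i)}\|_{\rm op}$ is the standard upper bound on the Lipschitz constant of a network. It multiplies the generalization bounds of Bartlett et al. [2017] and Neyshabur et al. [2018]. It is also the quantity constrained by spectral normalization [Miyato et al., 2018] and by certifiably robust architectures [Anil et al., 2019]. Wei and Ma [2019] observed that $\Pi$ greatly overstates the sensitivity of trained models, and proved bounds in which Jacobian norms take its place.

Their comparison concerns one set of weights, and a function has many representations. So it does not tell us whether anything is lost by controlling $\Pi$. Recent work points toward no loss, since networks with $\Pi\le1$ approximate every 1-Lipschitz map [Goujon, 2026, Murari et al., 2026]. What remains is the question of size. *If a small network has small Jacobians, can a small network with a small product of norms do the same job?*

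We show that it cannot. The task is to tell a random low-rank $n\times n$ matrix from a Gaussian one. Inputs have dimension $d=n^2$ and norm about $n$.

**Theorem 1.1** (Simplified version of Theorem 7.1). *For this task and all large $n$:*

1. *A smooth network of polynomial size has margin $\Omega(n)$ on almost all examples. All its interlayer Jacobians are $O(1)$ throughout the ball of radius $2n$.*
2. *Every network with $N$ neurons, of any depth, that has margin $\gamma$ on $51\%$ of the examples satisfies*
$$\gamma/\Pi\le C\,n^{3/4}\log^3(Nn).$$
3. *Some network of polynomial size attains $\gamma/\Pi=\Omega(n^{3/4})$ on almost all examples.*

Matching the first network with $\Pi=O(1)$ therefore takes $\exp(\Omega(n^{1/12}))$ neurons. Even $\Pi=n^{1/4-\epsilon}$ takes $\exp(n^{\Omega(\epsilon)})$. The ratio $\gamma/\Pi$ is also the radius that the product certifies against adversarial perturbations. Thus a small classifier can be more robust, by a polynomial factor, than any small network can be certified to be in this way. For ReLU networks the same holds when $\Pi$ is replaced by the semidefinite bound LipSDP.

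The theorem compares the Lipschitz factors of the two kinds of generalization bound. Both kinds contain further factors, such as depth and $(2,1)$-norms, and we do not compare those.

The lower bound is a case of a general principle. Let $x$ be the normalized sum of $r$ independent copies of a symmetric, isotropic, subexponential vector in $\mathbb R^d$, and let $g$ be standard Gaussian. Theorem 6.3 shows that every network $G$ satisfies
$$|\mathbb EG(x)-\mathbb EG(g)|\lesssim \Pi\sqrt d\cdot\frac{\log^3(2Nr)}{r^{1/4}}.\tag{1}$$
This beats the trivial bound $\Pi\sqrt{2d}$ as soon as $r$ is polylogarithmic in $N$. For general Lipschitz functions, the trivial bound can be tight up to a constant with $r$ of order $\sqrt d$. One consequence is that a spectrally normalized critic of polynomial size may detect only a vanishing fraction of a Wasserstein distance.

The main obstacle is depth. Approximating the network layer by layer with polynomials makes the degree grow exponentially. We instead construct a quadratic form on functions that no layer can increase by more than a negligible amount.

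The proof has three parts. 1) We construct a signed coupling of $x$ and $g$ under which they appear close, and prove that it is almost nonnegative on every product event (Theorem 5.2). 2) We show that this property suffices to pass the coupling through any number of layers (Theorem 6.3). 3) We convert a second-order Taylor certificate into a spectrally normalized network, which shows that the rate is sharp (Theorem 7.1).

## 2 Related Work

Jacobian-based generalization bounds were developed by Nagarajan and Kolter [2019] and Wei and Ma [2019, 2020]. The lower bounds of Bartlett et al. [2017] and Golowich et al. [2018] show that the Rademacher complexity of a norm ball of networks scales with a product of norms. They do not address how large a product a given task requires.

The closest work concerns the expressivity of 1-Lipschitz networks. Huster et al. [2018], Anil et al. [2019] and Neumayer et al. [2023] found obstructions to exact representation, and to approximation under other matrix norms. Goujon [2026] and Murari et al. [2026] proved universality under the spectral norm, and depth requirements are studied in [Depth Bounds, 2027]. To our knowledge, no superpolynomial size lower bound at constant accuracy and unrestricted depth was known for an efficiently computable target, even for $\Pi=1$. Without a constraint on $\Pi$, size lower bounds face barriers from circuit complexity [Vardi et al., 2021]. Bubeck et al. [2019] show that robust classifiers can be hard to *learn*, whereas our bound concerns existence.

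For general Lipschitz functions, the central limit theorem of Zhai [2018] improves on the trivial bound only when $r\gtrsim d$. Rates logarithmic in the size of the test are known for polytopes with $N$ facets [Harsha et al., 2012, Chernozhukov et al., 2017]. Inequality (1) is a result of this type for deep networks.

We borrow several ideas.

- Signed densities that look nonnegative to simple tests are standard in extension complexity [Lee et al., 2015]. Braun et al. [2015] and Fawzi [2021] proved that small linear programs approximate the semidefinite cone poorly, the latter by hypercontractivity. We need a different regime, in which the apparent correlation between $x$ and $g$ tends to one.
- Our replacement argument follows Lindeberg and Mossel et al. [2010]. Tracking all derivative norms of a polynomial comes from work on Gaussian threshold functions [Kane, 2011, O'Donnell et al., 2020, Kelley and Meka, 2022].
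- The iteration in Lemma A.1 adapts the catalyst technique of Belovs and Yolcu [2023] from quantum query complexity.

## 3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. For random $Z$, let $\|Z\|_q=(\mathbb E\|Z\|^q)^{1/q}$. Let $t_\pm=\max(\pm t,0)$. The letters $c,C$ denote positive absolute constants that may change between lines.

A **network** is a function $G:\mathbb R^d\to\mathbb R$ of the form
$$G(w)=W^{(\ell)}\phi_{\ell-1}(\cdots\phi_1(W^{(1)}w)\cdots)+b.$$
Each $\phi_i$ applies a 1-Lipschitz function to each coordinate. These functions may differ between neurons, so they absorb biases. Let $N\ge1$ bound the total number of hidden neurons, and let $\Pi=\prod_i\|W^{(i)}\|_{\rm op}$.

This model includes ReLU, smooth activations, splines and skip connections. It includes MaxMin, which is the pair (identity, absolute value) in rotated coordinates. It also includes the residual layers $h-2W^\top(Wh+b)_+$ with $\|W\|_{\rm op}\le1$, at no cost in $\Pi$. To see this, extend $W$ to an isometry by adding rows, and use the activation $t-2(t+b_j)_+$ on the original rows.

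A random vector $\xi\in\mathbb R^d$ is **$K$-admissible**, for $K\ge1$, if $\xi$ and $-\xi$ have the same law, $\mathbb E\xi\xi^\top=I$, and
$$\|\langle\theta,\xi\rangle\|_q\le Kq\|\theta\|\qquad\text{for all }\theta\in\mathbb R^d,\ q\ge2.$$
Throughout, $\xi_1,\dots,\xi_r$ are independent copies of such a vector, and
$$x=r^{-1/2}\sum_{k=1}^r\xi_k,\qquad g\sim\mathcal N(0,I_d).$$

Let $H_j$ be the Hermite tensor of order $j$. A function $f$ with $\|f(g)\|_2<\infty$ has coefficients $\hat f_j=\mathbb E[f(g)H_j(g)]$ and orthogonal components $f^{=j}=\langle\hat f_j,H_j\rangle/j!$. These satisfy $\|f^{=j}(g)\|_2^2=\|\hat f_j\|^2/j!$. For a polynomial, $\hat f_j=\mathbb E\nabla^jf(g)$.

Given $\delta\in(0,1)$, set $\rho=\sqrt{1-\delta}$ and define
$$U_\rho f(w)=\mathbb Ef(\rho w+\sqrt\delta\,g),\qquad P_sf(w)=\mathbb Ef(w+\sqrt s\,g).$$
The operator $U_\rho$ multiplies $f^{=j}$ by $\rho^j$. Appendix D lists the standard facts we use.

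## 4 Overview of Main Results and Proof Techniques

A first attempt at (1) is to couple $x$ and $g$ so that $\mathbb E\|x-g\|^2\lesssim\delta d$. The quantity $\mathbb E\|h(x)-h(g)\|^2$ could then only decrease as $h$ passes through 1-Lipschitz layers. No such coupling exists in general, because it would prove (1) for every Lipschitz function.

Networks, however, use little of the positivity of a coupling. A linear layer needs only that the form $f\mapsto\mathbb E(f(x)-f(g))^2$ is positive semidefinite. For a ReLU neuron with inputs $z$ and $z'$,
$$(z-z')^2-(z_+-z'_+)^2=(z_--z'_-)^2+2z_+z'_-+2z_-z'_+.$$
So the neuron needs in addition only that products $b(x)a(g)$ of nonnegative functions have nonnegative expectation. A signed coupling can meet both requirements, the second up to a tiny error.

We specify the coupling by an operator $T$, where $Ta$ plays the role of $\mathbb E[a(g)\mid\xi_1,\dots,\xi_r]$. The operator first smooths $a$ with noise of variance $\delta$. It then splits $g$ into $r$ Gaussian increments and replaces each by a *first-order* step in the direction $\xi_k$. First-order steps depend only on the covariance of $\xi_k$ in $L_2$, so they do not see global structure such as low rank.

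The difficulty is to show that $a\ge0$ makes $Ta$ almost nonnegative. The change in a function during one step depends on its gradient, the change in the gradient depends on the Hessian, and so on. Wei and Ma [2019] close a similar chain of dependencies by augmenting a function with its Jacobians. We augment with derivatives of all orders. With geometric weights on the orders, every step is a small relative perturbation of the augmented vector. Its direction therefore obeys a central limit theorem, and its direction determines the sign of the function.

## 5 A Signed Coupling

Define
$$\mathcal Mf=\sum_{S\subseteq[r]}r^{-|S|/2}\Big\langle\hat f_{|S|},\bigotimes_{k\in S}\xi_k\Big\rangle,\qquad T=\mathcal MU_\rho.$$
Both are linear maps from functions on $\mathbb R^d$ to random variables.

**Lemma 5.1.** *We have $T1=1$ and $\mathbb E\,Tf=\mathbb Ef(g)$. Both $\|\mathcal Mf\|_2$ and $\|Tf\|_2$ are at most $\|f(g)\|_2$. The operator $T$ sends the $i$-th coordinate function to $\rho x_i$.*

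*Proof.* By independence and isotropy, the terms of $\mathcal Mf$ are orthogonal, and
$$\|\mathcal Mf\|_2^2=\sum_j\binom rjr^{-j}\|\hat f_j\|^2\le\sum_j\frac{\|\hat f_j\|^2}{j!}.$$
The operator $U_\rho$ is a contraction. The other claims follow from the terms with $|S|\le1$. ∎

The following is our main technical result. It does not involve the dimension.

**Theorem 5.2** (Approximate positivity). *Let $L\ge1$ be an integer and suppose that $CK^2L^6/\sqrt r\le\delta<1$. Then every measurable $a:\mathbb R^d\to[0,1]$ satisfies*
$$\mathbb E(Ta)_-\le\eta:=6e^{-L}.$$

To prove it, fix a weight $\Lambda>0$ and define the **jet** of a polynomial $p$ by
$$Jp(w)=\big(p(w),\ \Lambda^{-1}\nabla p(w),\ \Lambda^{-2}\nabla^2p(w),\dots\big).$$
We view it as a vector in a Euclidean space, and write $v_0$ for the first entry of such a vector $v$. For $\beta>0$ let
$$\psi(v)=\exp(-\beta v_0/\|v\|),\qquad\psi(0)=1.$$
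The first lemma says that a smoothed positive function dominates its own jet. The second transfers this information from $g$ to the $\xi_k$. Both are proved in Appendix B.

**Lemma 5.3.** *Let $a:\mathbb R^d\to[e^{-L},2]$ be measurable, and let $\Lambda^2=100\lceil100L^2/\delta\rceil$. There is a polynomial $p$ with $\|p(g)\|_2\le2$ and $\|p(g)-U_\rho a(g)\|_2\le e^{-L}$ such that, with probability at least $1-e^{-10L}$,*
$$p(g)\ge\tfrac14\|Jp(g)\|>0.$$

**Lemma 5.4.** *Suppose that $\beta\ge8$ and $K\beta^2\Lambda\le c\,r^{1/4}$. Then every polynomial $p$, of any degree, satisfies*
$$\Pr[\mathcal Mp\le0]\le2\,\mathbb E\psi(Jp(g)).$$

*Proof of Theorem 5.2.* Apply Lemma 5.3 to $a+e^{-L}$, and take $\beta=8L$. Since $\Lambda\le CL/\sqrt\delta$, the assumption on $\delta$ gives the hypothesis of Lemma 5.4. Hence
$$\Pr[\mathcal Mp\le0]\le2\big(e^{-2L}+e^{8L}e^{-10L}\big)=4e^{-2L}.$$
Since $\|\mathcal Mp\|_2\le2$, Cauchy–Schwarz gives $\mathbb E(\mathcal Mp)_-\le4e^{-L}$. Finally, $\|Ta-\mathcal Mp\|_2\le2e^{-L}$ by Lemma 5.1. ∎

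## 6 Passing the Coupling Through a Network

For functions that are square integrable under the laws of both $x$ and $g$, define
$$\mathcal E(f,f')=\mathbb E[f(x)f'(x)]+\mathbb E[f(g)f'(g)]-\mathbb E[f(x)\,Tf']-\mathbb E[f'(x)\,Tf].$$
Write $\mathcal E(f)=\mathcal E(f,f)$, and sum over coordinates when $f$ is vector valued. For a true coupling, this **energy** would equal $\mathbb E\|f(x)-f(g)\|^2$.

**Lemma 6.1.** *The form $\mathcal E$ is positive semidefinite and is unchanged by adding constants to its arguments. Moreover:*

1. *$\mathcal E(\mathrm{id})\le2d\delta$.*
2. *$\mathcal E(Wh)\le\|W\|_{\rm op}^2\,\mathcal E(h)$.*
3. *For scalar $f$,*
$$\max\Big\{|\mathbb Ef(x)-\mathbb Ef(g)|,\ \big|\|f(x)\|_2-\|f(g)\|_2\big|\Big\}\le\mathcal E(f)^{1/2}\le\|f(x)\|_2+\|f(g)\|_2.$$

*Proof.* Lemma 5.1 gives $\mathcal E(1,f)=0$ and $\mathcal E(\mathrm{id})=2d(1-\rho)\le2d\delta$. It also gives $|\mathbb E[f(x)Tf]|\le\|f(x)\|_2\|f(g)\|_2$ and $\mathcal E(f)\ge\|f(x)-Tf\|_2^2$, which imply item 3. For item 2, the matrix $\Gamma_{ij}=\mathcal E(h_i,h_j)$ is positive semidefinite, and $\mathcal E(Wh)=\operatorname{tr}(W\Gamma W^\top)$. ∎

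Activations are handled by approximate positivity. The proof of the next lemma is in Appendix C.

**Lemma 6.2.** *In the setting of Theorem 5.2, let $z:\mathbb R^d\to\mathbb R$ and $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz. Then*
$$\mathcal E(\phi\circ z)\le\mathcal E(z)+CK^2d\,\eta^{1/3}.$$

**Theorem 6.3** (Central limit theorem for networks). *Let $G$ be any network, and put*
$$\varepsilon=CK\sqrt d\;\frac{\log^3(2Nr)}{r^{1/4}}.$$
*Then*
$$|\mathbb EG(x)-\mathbb EG(g)|\le\Pi\varepsilon,\qquad\|G(x)-\mathbb EG(g)\|_2\le\Pi(1+\varepsilon).$$

*Proof.* The case $\Pi=0$ is trivial. The rescaling $\phi\mapsto\phi(s\,\cdot)/s$ preserves Lipschitz constants, so after dividing $G$ by $\Pi$ we may assume that every weight matrix has norm one. Every preactivation is then 1-Lipschitz.

Take $L=\lceil3\log(2Nr)\rceil$ and $\delta=CK^2L^6/\sqrt r$. If $\delta\ge1$, both claims follow from $\|x-g\|_2=\sqrt{2d}$ for independent $x$ and $g$. Otherwise, apply Lemma 6.1 to each matrix and Lemma 6.2 to each neuron. This gives
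$$\mathcal E(G)\le2d\delta+CNK^2d\,\eta^{1/3}\le Cd\delta\le\varepsilon^2.\tag{2}$$
Now apply item 3 of Lemma 6.1 to $f=G-\mathbb EG(g)$. The Gaussian Poincaré inequality gives $\|f(g)\|_2\le1$, and both claims follow. ∎

The argument also covers a sharper certificate. Consider a ReLU network on any acyclic graph. Its neurons are $h_i=(z_i)_+$, and each $z_i$, as well as the output $G$, is affine in the input $w$ and in earlier neurons. Following Fazlyab et al. [2019], say that **LipSDP certifies $\kappa$** if there are $\lambda_i\ge0$ such that
$$\kappa^2\|\dot w\|^2-\dot G^2-2\sum_{i=1}^N\lambda_i\dot h_i(\dot z_i-\dot h_i)\ge0\quad\text{for all }(\dot w,\dot h).\tag{3}$$
Here $\dot z_i$ and $\dot G$ are the linear parts of those affine maps, evaluated at $(\dot w,\dot h)$.

**Theorem 6.4.** *If LipSDP certifies $\kappa$ for a ReLU network with $N$ neurons, then Theorem 6.3 holds with $\kappa$ in place of $\Pi$.*

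No bound on the weights or the multipliers is needed. The proof is in Appendix C.

## 7 Application to Jacobians and Products of Norms

Identify $\mathbb R^d$ with the $n\times n$ matrices. Let $\xi=uv^\top$, where $u,v$ are independent and uniform in $\{\pm1\}^n$. This vector is symmetric and isotropic, and it is 1-admissible by Fact D.1. Let $\mathcal P_{n,r}$ be the distribution of examples $(w,y)$ that equal $(x,+1)$ or $(g,-1)$ with probability $1/2$ each. Positive examples have rank at most $r$.

**Theorem 7.1.** *Let $n$ be sufficiently large, let $1\le r\le n/2500$, and draw $(w,y)$ from $\mathcal P_{n,r}$.*

1. *There is a network $F$ with $\mathrm{poly}(n)$ neurons, whose activations have 1-Lipschitz derivatives, such that $yF(w)\ge n/25$ with probability $1-O(n^{-2})$. At every input of norm at most $2n$, its hidden layers have norm at most $Cn$, and the Jacobian of every layer with respect to every earlier layer has operator norm at most $C$.*

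2. *Every network $G$ and every $\gamma>0$ satisfy*
$$\Pr[yG(w)\ge\gamma]\le\frac12+C\left(\frac\Pi\gamma\cdot\frac{n\log^3(2Nr)}{r^{1/4}}\right)^2.$$
*For ReLU networks, $\Pi$ may be replaced by any constant certified by LipSDP.*

3. *There is a network $G$ with $\mathrm{poly}(n)$ neurons and $\Pi\le1$ such that $yG(w)\ge n/(30r^{1/4})$ with probability $1-O(n^{-2})$.*

Theorem 1.1 is the case $r=\lfloor n/2500\rfloor$. Item 2 says more than a bound on the margin: well beyond the critical radius, the certified accuracy is essentially that of a constant classifier. Item 3 shows that the exponent $1/4$ in Theorem 6.3 cannot be improved.

We also obtain a lower bound for approximation. Let $\nu(w)$ be the sum of the singular values of $w$, divided by $\sqrt n$. This function is convex, 1-Lipschitz and computable in polynomial time.

**Corollary 7.2.** *For large $n$, every network with $|G-\nu|\le1/20$ on the unit ball satisfies $\Pi\log^3(Nn)\ge c\,n^{1/4}$. In particular, $\Pi\le1$ forces $N\ge\exp(c\,n^{1/12})$.*

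Both results are proved in Appendix A.

## 8 Conclusion

For a task as simple as detecting low rank, a small network can have constant Jacobians while every small network with the same margin has a polynomially large product of spectral norms. Adding depth or changing the coordinatewise activations does not close the gap. We determined its exponent for this task. We do not know whether other efficiently computable targets force a gap larger than $d^{1/8}$, and we have not optimized the power of $\log N$. Activations that act on singular values lie outside our model, and they are a natural candidate for escaping the bound.

## A Missing Proofs for Section 7

Call an example **typical** if $0.9n^2\le\|w\|^2\le4n^2$ and, when $y=-1$, also $\|w\|_{\rm op}\le3\sqrt n$. Both $\|g\|^2$ and
$$\|x\|^2=n^2+\frac2r\sum_{k<l}\langle\xi_k,\xi_l\rangle$$
have mean $n^2$ and variance at most $2n^2$. By Chebyshev's inequality and Fact D.3, an example is typical with probability $1-O(n^{-2})$.

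### A.1 The lower bounds

*Proof of Theorem 7.1, item 2.* Let $\mu=\mathbb EG(g)$. If $\mu\le0$, Theorem 6.3 gives
$$\Pr[G(x)\ge\gamma]\le\Pi^2(1+\varepsilon)^2/\gamma^2.$$
If $\mu>0$, the Poincaré inequality gives $\Pr[G(g)\le-\gamma]\le\Pi^2/\gamma^2$. In each case the other class contributes at most $1/2$, and $\varepsilon\ge1$. For LipSDP, use Theorem 6.4. ∎

*Proof of Corollary 7.2.* Take $r=\lfloor n/2500\rfloor$. A typical positive example has $\nu(w)\le\sqrt{r/n}\,\|w\|\le0.04n$. A typical negative example has
$$\nu(w)\ge\frac{\|w\|^2}{\sqrt n\,\|w\|_{\rm op}}\ge0.3n.$$
The network $0.17n-2nG(w/2n)$ has the same $N$ and $\Pi$ as $G$, and has margin $0.03n$ on all typical examples. Apply item 2. ∎

### A.2 A network with bounded Jacobians

*Proof of Theorem 7.1, item 1.* Let $m=n^9$, $H=w^\top w/n$ and $A=I-H/m$. For $\|w\|\le2n$ we have $0\preceq A\preceq I$. Starting from $Y_0=\sqrt n\,I$, apply $m$ residual blocks $(w,Y)\mapsto(w,AY)$, and output
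$$F(w)=\operatorname{tr}(Y_m)/\sqrt n-0.95n=\operatorname{tr}(A^m)-0.95n.$$

*Margin.* On typical positive examples, $\operatorname{tr}(A^m)\ge n-r\ge0.99n$. On typical negative examples, $\|H\|_{\rm op}\le9$. Since $e^{-t}\le1-t/10$ on $[0,9]$, we get $\operatorname{tr}(A^m)\le n-\operatorname{tr}(H)/10\le0.91n$.

*Implementing a block.* Let $\phi(t)=t^2/2$ for $|t|\le1$, and $\phi(t)=|t|-1/2$ otherwise. Then $ab=\frac12(\phi(a+b)-\phi(a-b))$ when $|a|+|b|\le1$. Carry $(w,Y)$ along identity neurons, and set $\tau=n^{-2}$.

- The first layer computes $\phi(\tau w_{ik}\pm\tau Y_{kj})$ for all $i,j,k$. The matrix $\tau^2wY$ is a linear function of these neurons.
- The second computes $\phi(\tau w_{ki}\pm\tau^3(wY)_{kj})$. The matrix $\tau^4w^\top wY$ is a linear function of these.
- A final linear map subtracts $\tau^5w^\top wY=HY/m$ from $Y$.

For large $n$, all arguments of $\phi$ lie in $(-1,1)$. Apart from the entries that carry $(w,Y)$, each weight matrix has $O(n)$ nonzero entries per row and column, each of magnitude at most $\tau$. So each has operator norm at most 2. As $\|Y_s\|\le n$, all hidden layers have norm $O(n)$.

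*Jacobians.* A block has boundedly many layers, each 2-Lipschitz. It therefore suffices to bound the Jacobian of $(w,Y_t)$ with respect to $(w,Y_s)$. The derivative of $Y_t=A^{t-s}Y_s$ in $Y_s$ has norm at most one. Its derivative in the direction $\dot w$, evaluated at $Y_s=\sqrt nA^s$, is
$$-\frac1{m\sqrt n}\sum_{j=s}^{t-1}A^{t-1-j}(\dot w^\top w+w^\top\dot w)A^j.$$
We have $\|wA^j\|_{\rm op}^2\le nm\max_{0\le\lambda\le1}\lambda(1-\lambda)^{2j}\le nm/(2j+1)$. The displayed matrix thus has norm at most
$$\frac{2\|\dot w\|}{\sqrt m}\sum_{j=0}^{m-1}(2j+1)^{-1/2}\le3\|\dot w\|.\qquad∎$$

### A.3 Sharpness

We first show how a nonnegative factorization produces a network.

**Lemma A.1.** *Let $\mathcal X\subset\mathbb R^d$ have diameter at most $R$, and let $f:\mathcal X\to\mathbb R$. Put*
$$S(w,w')=\|w-w'\|^2-(f(w)-f(w'))^2.$$
*Suppose that $S(w,w')+1=8\langle a(w),b(w')\rangle$ for maps $a,b:\mathcal X\to\mathbb R_{\ge0}^M$. Then a network with $\Pi\le1$ and $\mathrm{poly}(d,M,1+R)$ neurons satisfies $|G-f|\le1$ on $\mathcal X$.*

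*Proof.* Discard the terms $a_j(w)b_j(w')$ that vanish identically, and rescale the others so that $\sup a_j=\sup b_j$. Then $\|a(w)-b(w)\|^2\le M(1+R^2)/8$. The factorization also gives
$$4\langle a(w),b(w)\rangle=\tfrac12,\qquad S(w,w')=-4\langle a(w)-a(w'),\,b(w)-b(w')\rangle.$$
By the second identity, the map
$$(w,\ a(w)+b(w))\mapsto(f(w),\ a(w)-b(w))$$
preserves distances. It therefore extends to an affine isometry on the affine hull of its domain. Precomposing with orthogonal projection onto that hull gives an affine 1-Lipschitz map $U$.

Given $w\in\mathcal X$, set $v^0=0$ and $(o^j,v^j)=U(w,|v^{j-1}|)$, with the absolute value taken coordinatewise. Write $f,a,b$ for their values at $w$. Since $a,b\ge0$,
$$(o^j-f)^2+\|v^j-(a-b)\|^2\le\big\||v^{j-1}|-(a+b)\big\|^2\le\|v^{j-1}-(a-b)\|^2+4\langle a,b\rangle.$$
Sum over $j\le m=\lceil M(1+R^2)/4\rceil$. By convexity, the average $G=\frac1m\sum_jo^j$ satisfies $(G-f)^2\le\|a-b\|^2/m+\frac12\le1$.

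To implement $G$, let the state after round $j$ be $m^{-1/2}(o^1,\dots,o^j,w,\dots,w,v^j)$, with $m-j$ copies of $w$. The initial state is an isometric image of $w$. Each round applies absolute values to the last block, and then applies $U$, with its bias scaled by $m^{-1/2}$, to that block and one copy of $w$. The final averaging map has norm one. ∎

*Proof of Theorem 7.1, item 3.* Let $\mathcal X_+$ and $\mathcal X_-$ be the typical positive and negative inputs. Put $s(w)=\|w^\top w\|$ and $B(w)=w^\top w/s(w)$. For $w\in\mathcal X_+$ and $w'\in\mathcal X_-$,
$$s(w)\ge\frac{\|w\|^2}{\sqrt r}\ge\frac{n^2}{2\sqrt r},\qquad s(w')\le6n^{3/2}\le\frac{n^2}{8\sqrt r}.\tag{4}$$
Define $f=\pm\gamma$ on $\mathcal X_\pm$, where $4\gamma^2=n^2/(128\sqrt r)$. We verify the hypothesis of Lemma A.1 with $M=\mathrm{poly}(n)$.

Call a function $\alpha(w)\alpha'(w')(k(w)-k'(w'))^2$ a **weighted square** if $\alpha,\alpha'\ge0$ and all four scalar functions are bounded by a fixed polynomial in $n$.

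*Step 1: $S$ is a sum of polynomially many weighted squares.* Class indicators can be absorbed into the weights, so we may treat each pair of classes separately. Within a class, $S=\|w-w'\|^2$. By symmetry it remains to treat $w\in\mathcal X_+$ and $w'\in\mathcal X_-$.

Write $\Delta=w-w'$ and $B=B(w)$. Expanding $w'^\top w'$ around $w$ gives
$$\begin{aligned}16\|\Delta\|^2-\tfrac12s(w)+s(w')={}&\tfrac12s(w')\|B-B(w')\|^2+\tfrac12\|wB-2\Delta\|^2\\&+\tfrac12\big(s(w)-\|wB\|^2\big)+\langle14I+B,\Delta^\top\Delta\rangle.\end{aligned}\tag{5}$$
The first two terms on the right are sums of weighted squares. The third depends only on $w$, and is nonnegative because $\|wB\|^2\le\|w\|_{\rm op}^2\le s(w)$.

For the fourth, let $\theta\in\{\pm1\}^n$ be 8-wise independent with polynomial support (Fact D.4). For symmetric $A$ with zero diagonal, the variable $Z=\theta^\top A\theta$ has $\|Z\|_2=\sqrt2\|A\|$ and $\|Z\|_4\le3\|Z\|_2$. Hölder's inequality gives
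$$\mathbb E|Z|\ge\|Z\|_2^3/\|Z\|_4^2\ge\|A\|/7.$$
Comparing support functions, the convex set $\{\mathbb E[\omega(\theta)(\theta\theta^\top-I)]:|\omega|\le7\}$ contains every symmetric zero-diagonal matrix of norm at most one. Choose $\omega$ to represent the off-diagonal part of $B$. Then
$$14I+B=\mathbb E[(\omega+7)\theta\theta^\top]+(7-\mathbb E\omega)I+\operatorname{diag}(B).$$
The fourth term of (5) is thus a combination of the fixed functions $\|\Delta\theta\|^2$ and $\|\Delta e_i\|^2$, with bounded nonnegative coefficients depending only on $w$.

By (4), $16S$ equals the left side of (5) plus a nonnegative function of $w$ and a nonnegative function of $w'$. This completes Step 1.

*Step 2: factoring a weighted square.* Cover the range of $k$ by a grid $\{t_j\}$ of spacing $\tau$. Write $k(w)$ as a convex combination of adjacent grid points, with coefficients $\pi_j(w)$. Then
$$\sum_j\pi_j(w)(t_j-k'(w'))^2=(k(w)-k'(w'))^2+e(w),\qquad0\le e(w)\le\tau^2.$$
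If $\alpha,\alpha'\le Q$, the weighted square plus $Q^2\tau^2$ equals
$$\sum_j(\alpha\pi_j)\cdot\alpha'(t_j-k')^2+(Q\tau^2-\alpha e)\cdot Q+(\alpha e)\cdot(Q-\alpha').$$
Each term is a nonnegative function of $w$ times a nonnegative function of $w'$. Choose $\tau=1/\mathrm{poly}(n)$ so that the added constants sum to at most one. Then $S+1$ has the required factorization.

Lemma A.1 gives margin $\gamma-1\ge n/(30r^{1/4})$ for large $n$. ∎

## B Missing Proofs in Section 5

*Proof of Lemma 5.3.* Let $m=10L$ and $D=\lceil m^2/\delta\rceil$, so that $\Lambda^2=100D$. Let $f=U_\rho a$ and $p=\sum_{j\le D}f^{=j}$. Then $\|p(g)\|_2\le2$. Write $J^{\le m}f$ for the jet of $f$ with all orders above $m$ set to zero.

*Step 1: $f$ dominates its low derivatives.* Fix $w$, and put $b(z)=a(\rho w+\sqrt\delta z)$. Then $\mathbb Eb(g)=f(w)\ge e^{-L}$. Differentiating the Gaussian kernel gives $\nabla^jf(w)=(\rho/\sqrt\delta)^j\,\hat b_j$. Applying Hölder's inequality and Fact D.1 to $\|b^{=j}(g)\|_2^2=\mathbb E[b(g)b^{=j}(g)]$ yields
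$$\|b^{=j}(g)\|_2\le m^{j/2}\|b(g)\|_{m/(m-1)}\le m^{j/2}f(w)\,(2e^L)^{1/m}\le2m^{j/2}f(w).$$
For $j\le m$ we have $j!\le m^j$, so $\|\nabla^jf(w)\|\le2D^{j/2}f(w)$. Summing a geometric series,
$$\|J^{\le m}f(w)\|\le1.1f(w).\tag{6}$$

*Step 2: truncation barely changes the jet.* For $j\le m$, the function $l\mapsto l^je^{-\delta l}$ decreases on $l\ge D$. Since $\rho^{2l}\le e^{-\delta l}$, Fact D.2 gives
$$\mathbb E\|\nabla^j(f-p)(g)\|^2\le4D^je^{-m^2}\qquad(j\le m).$$
It also gives $\mathbb E\|\nabla^jp(g)\|^2\le4D^j$ for all $j$. Therefore
$$\mathbb E\|Jp(g)-J^{\le m}f(g)\|^2\le5e^{-m^2}+100^{-m}\le e^{-2m}.$$
In particular $\|p(g)-f(g)\|_2\le e^{-L}$.

By Markov's inequality, the two jets differ by at most $e^{-L}/2\le f(g)/2$, except with probability $4e^{-18L}\le e^{-10L}$. When they do, $p(g)\ge f(g)/2>0$, and (6) gives $\|Jp(g)\|\le1.6f(g)$. ∎

*Proof of Lemma 5.4.* Let $\epsilon=r^{-1/2}$, and let $g_1,\dots,g_r$ be standard Gaussians, independent of each other and of the $\xi_k$. Write $\partial_\xi$ for the directional derivative. Define the hybrids
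$$V_k=J\Big[\prod_{l\le k}(1+\epsilon\partial_{\xi_l})\,P_{k/r}\,p\Big]\Big(\epsilon\sum_{l>k}g_l\Big),\qquad0\le k\le r.$$
The vector $V_0$ has the law of $Jp(g)$. Since $\nabla^jP_1p(0)=\hat p_j$, the first entry of $V_r$ is $\mathcal Mp$. Thus $\Pr[\mathcal Mp\le0]\le\mathbb E\psi(V_r)$.

Put $\lambda=\epsilon\Lambda$ and $\vartheta=K\beta^2\lambda$, so that $\vartheta\le c\,r^{-1/4}$. For $c$ small enough, it suffices to prove
$$\mathbb E\psi(V_k)\le(1+C\vartheta^4)\,\mathbb E\psi(V_{k-1}).\tag{7}$$

*Step 1: both hybrids are small perturbations of one jet.* Condition on everything except $\xi_k$ and $g_k$. Set
$$f=\prod_{l<k}(1+\epsilon\partial_{\xi_l})P_{k/r}\,p,\qquad w=\epsilon\sum_{l>k}g_l,\qquad v=Jf(w).$$
Let $A_i$ be the linear map that contracts an order-$i$ tensor with each of the tensors $\Lambda^{-j}\nabla^{i+j}f(w)$, for $j\ge0$. Its Frobenius norm satisfies
$$\|A_i\|^2=\sum_{j\ge0}\Lambda^{-2j}\|\nabla^{i+j}f(w)\|^2\le\Lambda^{2i}\|v\|^2.\tag{8}$$
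By definition $V_k=v+X$, where $X=\epsilon A_1\xi_k$.

The vector $V_{k-1}$ is a polynomial in $g_k$. Averaging over $g_k$ applies $P_{1/r}$, which commutes with differentiation. So its $i$-th Hermite coefficient is $\epsilon^iA_i$, and
$$V_{k-1}=v+Y+Y',\qquad Y=\epsilon A_1g_k,\qquad Y'=\sum_{i\ge2}\frac{\epsilon^i}{i!}A_iH_i(g_k).$$
If $v=0$, both hybrids vanish by (8). Otherwise, since $\psi$ is invariant under positive scaling, we may assume $\|v\|=1$.

Let $q=2\beta+4\le3\beta$. Admissibility, (8) and Minkowski's inequality give $\|X\|_q\le Kq\lambda$. By Fact D.1, the degree-$i$ term of $Y+Y'$ has $L_s$ norm at most $(\sqrt s\,\lambda)^i$ for every $s\ge2$. Hence, for small $c$,
$$\beta\|X\|_q\le3\vartheta,\qquad\beta\|Y+Y'\|_q\le3\vartheta,\qquad\|Y\|_4\le C\lambda,\qquad\|Y'\|_4\le C\lambda^2.\tag{9}$$

*Step 2: Taylor expansion with relative error.* On $\{1/2\le\|u\|\le3/2\}$, the first four derivatives of $u_0/\|u\|$ are bounded, as multilinear forms, by an absolute constant. Therefore, for $\|h\|\le1/\beta$ and $i\le4$, the $i$-th derivative of $\psi$ at $v+h$ has norm at most $C\beta^i\psi(v)$. The cubic Taylor polynomial of $\psi$ at $v$ has the form
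$$Q(h)=\psi(v)\big(1+B_1[h]+B_2[h,h]+B_3[h,h,h]\big),$$
where $B_i$ is a symmetric multilinear form of norm at most $C\beta^i$.

We claim that for every $h$,
$$|\psi(v+h)-Q(h)|\le C\psi(v)\big[(\beta\|h\|)^4+e^{2\beta}(\beta\|h\|)^q\big].\tag{10}$$
For $\beta\|h\|\le1$, this is Taylor's theorem. For $\beta\|h\|>1$, use $|Q(h)|\le C\psi(v)(\beta\|h\|)^4$ and $\psi(v+h)\le e^\beta\le e^{2\beta}\psi(v)$.

We may assume $3\vartheta\le1/e$. By (9), the right side of (10) then has expectation at most $C\vartheta^4\psi(v)$, both for $h=X$ and for $h=Y+Y'$.

*Step 3: matching moments.* The vectors $X$ and $Y$ are symmetric and have the same covariance, so $\mathbb EQ(X)=\mathbb EQ(Y)$. By orthogonality of Hermite components,
$$\mathbb EB_1[Y']=0,\qquad\mathbb EB_2[Y,Y']=0.$$
The remaining terms of $Q(Y+Y')-Q(Y)$ come from $B_2[Y',Y']$ and from cubic terms containing at least one $Y'$. By (9), their total expectation is at most $C\beta^3\lambda^4\psi(v)$ in absolute value. Together with Step 2,
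$$|\mathbb E\psi(v+X)-\mathbb E\psi(v+Y+Y')|\le C\vartheta^4\psi(v).$$
The same estimates give $\mathbb E\psi(v+Y+Y')\ge(1-C\vartheta^2)\psi(v)\ge\psi(v)/2$. This proves (7) conditionally, and averaging finishes the proof. ∎

## C Missing Proofs in Section 6

*Proof of Lemma 6.2.* Constants do not affect $\mathcal E$, so after translating we may assume $z(0)=0$ and $\phi(0)=0$. Minkowski's inequality and independence give $\|x\|_8,\|g\|_8\le R:=CK\sqrt d$. In particular, $\|z(x)\|_4$ and $\|z(g)\|_4$ are at most $R$.

For $s\in\mathbb R$, define $e_s=\mathbf1[z>s]-\mathbf1[0>s]$. Then $|e_s|\le\mathbf1[|z|\ge|s|]$. By Markov's inequality and Lemma 6.1,
$$\mathcal E(e_s)^{1/2}\le\|e_s(x)\|_2+\|e_s(g)\|_2\le2\min(1,R^2/s^2).\tag{11}$$
The representations $z\pm\phi(z)=\int(1\pm\phi'(s))e_s\,ds$ therefore converge in both $L_2$ spaces, and
$$\mathcal E(z)-\mathcal E(\phi\circ z)=\iint(1+\phi'(s))(1-\phi'(t))\,\mathcal E(e_s,e_t)\,ds\,dt.\tag{12}$$
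The weight in this integral lies in $[0,4]$.

For $s\le t$, let $a=\mathbf1[z\le s]$ and $b=\mathbf1[z>t]$. Since $ab=0$, Theorem 5.2 gives
$$\mathcal E(e_s,e_t)=-\mathcal E(a,b)=\mathbb E[a(x)\,Tb]+\mathbb E[b(x)\,Ta]\ge-2\eta.$$
So the square $|s|,|t|\le S$ contributes at least $-32S^2\eta$ to (12). By (11) and Cauchy–Schwarz for $\mathcal E$, its complement contributes at least $-256R^3/S$. Take $S=R\eta^{-1/3}$. ∎

*Proof of Theorem 6.4.* For two inputs $w,w'$, let $\dot w=w-w'$ and $\dot h=h(w)-h(w')$. Then
$$\dot h_i(\dot z_i-\dot h_i)=z_{i,+}(w)z_{i,-}(w')+z_{i,-}(w)z_{i,+}(w')\ge0.$$
So (3) shows that $G$ is $\kappa$-Lipschitz, and that
$$2\lambda_i\,z_{i,\pm}(w)\,z_{i,\mp}(w')\le\kappa^2\|w-w'\|^2.$$
Taking $L_4$ norms at independent $x$ and $g$, we get
$$2\lambda_i\|z_{i,\pm}(x)\|_4\|z_{i,\mp}(g)\|_4\le CK^2\kappa^2d.\tag{13}$$

Choose $L$ and $\delta$ as in Theorem 6.3. We may again assume $\delta<1$. We claim that all nonnegative $a,b$ with finite fourth moments satisfy
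$$\mathbb E[b(x)\,Ta]\ge-3\eta^{1/3}\|b(x)\|_4\|a(g)\|_4.\tag{14}$$
Indeed, normalize both norms to one and truncate both functions at height $S=\eta^{-1/3}$. The truncated pair contributes at least $-S^2\eta$ by Theorem 5.2. Each remainder has $L_2$ norm at most $1/S$, so by Lemma 5.1 the remainders contribute at least $-2/S$.

The form in (3) is positive semidefinite, so it is a sum of squares of linear forms. Since $\mathcal E$ is positive semidefinite and ignores constants,
$$\mathcal E(G)\le\kappa^2\mathcal E(\mathrm{id})-2\sum_i\lambda_i\,\mathcal E(h_i,z_i-h_i).$$
Here $\mathcal E(h_i,z_i-h_i)=\mathbb E[z_{i,+}(x)\,Tz_{i,-}]+\mathbb E[z_{i,-}(x)\,Tz_{i,+}]$. By (13) and (14),
$$\mathcal E(G)\le\kappa^2\big(2d\delta+CNK^2d\,\eta^{1/3}\big).$$
This is (2) for $G/\kappa$, and the rest of the proof of Theorem 6.3 applies. ∎

## D Toolbox

**Fact D.1** (Hypercontractivity; Bonami, Nelson). *If $Z$ is a polynomial of degree at most $j$ in independent standard Gaussians, or in independent uniform signs, then $\|Z\|_q\le(q-1)^{j/2}\|Z\|_2$ for $q\ge2$.* The same bound holds for vector-valued $Z$, because Minkowski's inequality gives $\|Z\|_q^2\le\sum_i\|Z_i\|_q^2$.

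**Fact D.2** (Gaussian derivatives). *For $f$ in the Gaussian Sobolev space of order $j$,*
$$\mathbb E\|\nabla^jf(g)\|^2=\sum_l l(l-1)\cdots(l-j+1)\,\|f^{=l}(g)\|_2^2.$$
*The case $j=1$ gives the Poincaré inequality: $\operatorname{Var}f(g)\le1$ for 1-Lipschitz $f$.*

**Fact D.3** (Gordon; Davidson and Szarek). *An $n\times n$ matrix with independent standard Gaussian entries has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.*

**Fact D.4** (Alon, Babai and Itai). *There is a distribution on $\{\pm1\}^n$ with support of size $O(n^4)$ under which any eight coordinates are independent and uniform.*
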